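# On the Number of Lagged Diffusivity Steps Needed in Total Variation Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an image can be restored by $k$ steps of the *lagged diffusivity fixed point* iteration, that is, by $k$ linear solves. Consider images on a periodic $n\times n$ grid, $n$ even, with amplitude and normalized total variation at most 1, and noise of size $\delta\in[1/n,1]$ in the norm dual to the total variation. The exact Total Variation minimizer has worst case mean squared error of order $\delta$. We prove that $k$ steps, with a suitable regularization parameter and a geometrically decreasing smoothing parameter $\beta$, give error at most $Ck\,\delta^{(k+1)/(k+2)}$. We also prove the lower bound $c\,\delta^{(k+1)/(k+2)}$ for all the convex potentials admitted by Chan and Mulet. It holds when the iteration starts from a constant or from the data, and the potential and parameters may change at every step, provided they do not depend on the data. The constants are absolute. Hence, as $\delta\to0$, the number of solves needed to reach the error $\delta\log^2(1/\delta)$ has exact order $\log(1/\delta)/\log\log(1/\delta)$. For Gaussian noise we prove upper bounds: $O(\log n)$ steps, with $\beta$ divided by 4 each time, attain the minimax rate for images of bounded variation up to logarithmic factors.

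## 1. Introduction

The *Total Variation* (TV) model of Rudin, Osher and Fatemi [15] removes noise from an image while retaining its edges. A classical solver is the lagged diffusivity iteration of Vogel and Oman [17], which smooths the functional with a parameter $\beta>0$ and solves one linear diffusion equation per step. Convergence proofs appear in [4], [6], [10]. Chan and Mulet [6] recognized the iteration as a generalized Weiszfeld method in the sense of [18], and deduced linear convergence for a whole class of convex potentials.

The experiments in [6] suggest that the convergence factor approaches 1 as the grid is refined. Its dependence on the image, the regularization parameter and the noise level is left open there. The method is nevertheless regarded as efficient in practice. An asymptotic factor cannot settle this matter, because there is no need to compute the minimizer more accurately than the minimizer approximates the true image. We therefore ask for the restoration error after $k$ linear solves.

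The known results do not answer this question. The exact minimizer is nearly minimax optimal under Gaussian noise [11], [16], whereas linear filters lose a power of the grid size [2], [16]. The nonasymptotic bounds of [3] for reweighted least squares deteriorate as $\beta\to0$. The linear rates in [9], [12] concern sparse recovery under a null space property. A different reweighting scheme [7] minimizes the TV functional on $N$ pixels to a fixed relative accuracy with about $N^{1/3}$ solves.

Our results, all for periodic two-dimensional grids, are the following.

1. When $\beta$ decreases geometrically and the regularization parameter dominates the noise, we bound the error of the $k$-th iterate for every image. The dependence on the image, the parameters, the noise and the grid is explicit (Theorem 5.1).
2. For bounded images of bounded variation and noise of dual norm $\delta\in[1/n,1]$, the optimal exponent of $\delta$ after $k$ steps is $(k+1)/(k+2)$. Successive solves thus give the exponents $2/3,\ 3/4,\ 4/5,\dots$, against 1 for the exact minimizer. No potential from [6], and no sequence of parameters fixed in advance, gives a better exponent from either of the usual initial guesses (Theorem 3.2).
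3. For Gaussian noise, $O(\log n)$ steps satisfy an oracle inequality of the kind proved in [11] for the exact minimizer, with one more logarithm. The parameters depend only on the noise level and the grid size (Theorem 7.1).

Our upper bounds rely on decreasing $\beta$, and we do not claim these rates for fixed $\beta$. The upper and lower bounds differ by the factor $k$. The lower bound concerns worst case noise, not Gaussian noise.

Several ideas come from earlier work. Continuation in the smoothing parameter is standard [5], [9]. Measuring an iteration against the statistical precision is the viewpoint of [1]. Filtering at increasing scales appears in [14], and in [2], where two median filters are shown to improve the linear rate $n^{-2/3}$ to $n^{-6/7}$ on a class of cartoon images. Our proof localizes the majorization argument of [6] by the usual device of exponentially weighted energy estimates. It uses the scale invariance of the planar embedding $BV\subset L^2$, as does the analysis of adaptive partitions and Haar thresholding in [8]. The main new ingredient is a quantity that measures only the local energy *in excess of* the current smoothing level, and that is almost monotone along the iteration.

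Section 2 describes the problem, and section 3 introduces the general class of iterations and states the main theorem. Section 4 analyzes a single step. The upper and lower bounds are proved in sections 5 and 6, and Gaussian noise is treated in section 7.

## 2. Total Variation denoising

An image is a real function on $G=(\mathbb Z/n\mathbb Z)^2$, $n\ge2$, which we also regard as a periodic function on $\mathbb Z^2$. We put $N=n^2$ and

$$Du(x)=\big(u(x+e_1)-u(x),\ u(x+e_2)-u(x)\big),\qquad TV(u)=\sum_{x\in G}|Du(x)|.$$

Here $|\cdot|$ is the Euclidean length in $\mathbb R^2$, and $|y|_\beta=\sqrt{|y|^2+\beta}$. We write $\|\cdot\|$ for the 2-norm over $G$, and $\|\cdot\|_\infty$ for the largest pointwise length. The letters $C$ and $c$ denote positive absolute constants.

These are pixel units. The total variation normalized to the unit square is $TV(u)/n$, and our $\alpha,\beta$ correspond to $n\alpha,\beta/n^2$ in [6].

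Given data $z$ and $\alpha>0$, let

$$F_\beta(u)=\tfrac12\|u-z\|^2+\alpha\sum_{x\in G}|Du(x)|_\beta . \tag{2.1}$$

The lagged diffusivity iteration with smoothing parameters $\beta_0\ge\beta_1\ge\dots>0$ is

$$u_{j+1}+\alpha D^T\Big(\frac{Du_{j+1}}{|Du_j|_{\beta_j}}\Big)=z. \tag{2.2}$$

A step with parameter $\beta_j$ does not increase $F_{\beta_j}$ [6, Lemma 5.1], so

$$F_{\beta_{j+1}}(u_{j+1})\le F_{\beta_j}(u_{j+1})\le F_{\beta_j}(u_j). \tag{2.3}$$

The data are $z=f+\xi$, where $f$ is the true image. Following Meyer [13], we measure noise of mean zero in the norm dual to $TV$,

$$\|\xi\|_*=\min\{\|g\|_\infty:\ \xi=D^Tg\}.$$

For Gaussian white noise of variance $\sigma^2$, with its mean removed, this norm is $O(\sigma\log n)$ with high probability (see section 7). For a noise level $\eta$ we put $\delta=\eta/n$. The worst case error of a method $z\mapsto\hat u(z)$ is

$$\mathcal E(\hat u)=\sup\Big\{\tfrac1N\|\hat u(f+\xi)-f\|^2:\ \|f\|_\infty\le1,\ TV(f)\le n,\ \|\xi\|_*\le\eta\Big\}. \tag{2.4}$$

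The benchmark is the minimizer $u^*$ of $F_0$, which is characterized by

$$z-u^*=\alpha D^TP,\qquad |P|\le1,\qquad P\cdot Du^*=|Du^*|. \tag{2.5}$$

If $\alpha=\eta$ and $\xi=D^Tg$ with $\|g\|_\infty\le\eta$, then

$$\|u^*-f\|^2=\sum_G(g-\eta P)\cdot D(u^*-f)\le2\eta\,TV(f).$$

Thus $\mathcal E(u^*)\le2\delta$. Lemma 6.2 shows that this order is optimal among all methods, for $n$ even and $1\le\eta\le n$.

## 3. A generalized iteration

We compare (2.2) with all iterations of the form

$$u_{j+1}+D^T\Big(\frac{Du_{j+1}}{r_j(|Du_j|)}\Big)=z,\qquad j=0,\dots,k-1, \tag{3.1}$$

that satisfy the following conditions for some $q\ge0$.

**HYPOTHESIS 3.1.**

1. *Each $r_j:[0,\infty)\to(0,\infty)$ is nondecreasing.*
2. *$r_j(\mu t)\le\mu^q\,r_j(t)$ for $\mu\ge1$ and $t\ge0$.*
3. *The $r_j$ may depend on $n$, $\eta$ and $k$, but not on $z$.*
4. *The initial guess is either always a constant image or always $z$.*

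For a potential $\phi$ of the discrete gradient, the generalized fixed point iteration [6, (3.4)] has

$$r(t)=\frac{|t|_\beta}{\alpha\,\phi'(|t|_\beta)}.$$

It is assumed in [6] that $\phi$ is convex, that $\phi'>0$, and that $\phi(\sqrt{\cdot}\,)$ is concave. The concavity gives condition 1. The convexity, together with $|\mu t|_\beta\le\mu|t|_\beta$, gives condition 2 with $q=1$. Hence the case $q=1$ contains all those iterations, with any choice of $\phi$, $\alpha$ and $\beta>0$ at each step.

**THEOREM 3.2.** *Let $n$ be even, $1\le\eta\le n$, $\delta=\eta/n$ and $k\ge1$.*

1. *Start (2.2) from a constant image, with*
$$M=16\,\delta^{-1/(k+2)},\qquad\alpha=M\eta,\qquad\sqrt{\beta_j}=\alpha^{-1}(6/M)^j. \tag{3.2}$$
*Then $\mathcal E(u_k)\le Ck\,\delta^{(k+1)/(k+2)}$.*
2. *Every iteration (3.1) that satisfies Hypothesis 3.1 with $q=1$ has $\mathcal E(u_k)\ge c\,\delta^{(k+1)/(k+2)}$.*

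Put $\ell=\log(1/\delta)$ and let $\delta\to0$. By the first statement, $\lceil\ell/\log\ell\rceil$ steps give error at most $\delta\ell^2$. By the second, an error of at most $\delta\ell^A$, for a fixed $A>0$, requires at least $(1-o(1))\,\ell/(A\log\ell)$ steps.

## 4. Local analysis of one step

A step with $\sqrt\beta=\varepsilon$ has diffusivity at most $\alpha/\varepsilon$, so it acts over distances of order $R=\sqrt{\alpha/\varepsilon}$. On a region of this size there are two possibilities. If the variation of $f$ is below a multiple of $\alpha$, the step contracts the energy due to the noise. Otherwise the energy may increase by $O(\alpha^2)$, but this increase can be charged to the variation of $f$ in the region.

We make this precise with a family of averages that allows us to change the scale without losing a constant factor. For $R\ge1$ let

$$\omega_R(m)=\tanh\big(\tfrac1{2R}\big)e^{-|m|/R},\qquad K_R(x)=\omega_R(x_1)\,\omega_R(x_2),$$

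$$\langle h\rangle_R(y)=\sum_{x\in\mathbb Z^2}K_R(x-y)\,h(x).$$

The kernels have sum 1, and $\frac1{3R}\le\tanh\frac1{2R}\le\frac1{2R}$. For periodic $h$ we have $\sum_G\langle h\rangle_R=\sum_Gh$.

**LEMMA 4.1.**

1. *If $R'\ge R$, then for every periodic $h$ and real $b$,*
$$\sum_G\big(\langle h\rangle_{R'}-b\big)_+\le\sum_G\big(\langle h\rangle_R-b\big)_+ .$$
2. *Fix $y$, and put $\bar f=\langle f\rangle_{2R}(y)$, $\tau=\langle|Df|\rangle_{2R}(y)$ and $H=\max f-\min f$. Then*
$$V:=\big\langle(f-\bar f)^2\big\rangle_R(y)\le C\min\{R^2\tau^2,\ HR\tau\}.$$

*Proof.* 1. The Fourier transform of $\omega_R$ at frequency $\vartheta$ is $(1+a_R(2-2\cos\vartheta))^{-1}$, where $a_R=e^{-1/R}(1-e^{-1/R})^{-2}$ increases with $R$. With $t=a_R/a_{R'}\le1$, comparison of the transforms gives

$$\omega_{R'}=t\,\omega_R+(1-t)\,\omega_{R'}*\omega_R .$$

Hence $K_{R'}$ is the convolution of $K_R$ with a probability measure. Apply Jensen's inequality and sum over $G$.

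2\. Take $y=0$. For a bounded sequence $v$, write $v(m)-v(0)$ as a sum of differences and sum the geometric series. This gives

$$\sum_m\omega_{2R}(m)|v(m)-v(0)|\le CR\sum_m\omega_{2R}(m)|v(m+1)-v(m)|.$$

Replacing $v(0)$ by the weighted mean at most doubles the left side. Applying the result in each coordinate, we get

$$\langle|f-\bar f|\rangle_{2R}(0)\le CR\tau. \tag{4.1}$$

Since $K_R\le CK_{2R}$ and $|f-\bar f|\le H$, it follows that $V\le CHR\tau$.

For a summable function $h$ on $\mathbb Z^2$, $|h(x)|$ is bounded both by the variation of $h$ along the row of $x$ and by its variation along the column. Multiplying these bounds and summing gives $\sum h^2\le(\sum|Dh|)^2$. Take $h=\psi\,(f-\bar f)$ with $\psi(x)=e^{-(|x_1|+|x_2|)/(2R)}$. Then

$$|Dh|\le C\psi\,\big(|Df|+|f-\bar f|/R\big),\qquad\psi\le CR^2K_{2R},$$

so $\sum|Dh|\le CR^2\tau$ by (4.1). Since $K_R\le\psi^2/R^2$, we obtain $V\le CR^2\tau^2$. □

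For the rest of this section let $\alpha=1$ and $z=f+D^Tg$, with $\|g\|_\infty\le\eta\le1/16$. Define the energy density

$$e(u)=\tfrac12(u-f)^2+|Du|-g\cdot Du .$$

The difference $F_0(u)-\sum_Ge(u)$ does not depend on $u$, and

$$\tfrac12(u-f)^2+(1-\eta)|Du|\ \le\ e(u)\ \le\ \tfrac12(u-f)^2+(1+\eta)|Du|. \tag{4.2}$$

Let $u$ be *any* image, let $0<\varepsilon\le1$, and let $u'$ be the result of one step from $u$ with $\beta=\varepsilon^2$. Put

$$R=6/\sqrt\varepsilon,\qquad w=|Du|_\beta,\qquad P=Du'/w .$$

Fix $y$, write $\langle\cdot\rangle$ for $\langle\cdot\rangle_R(y)$, and let $\bar f$, $\tau$ and $V$ be as in Lemma 4.1. Finally, set

$$E=\langle e(u)\rangle,\qquad E'=\langle e(u')\rangle,\qquad W=\langle w\rangle .$$

**LEMMA 4.2.**

1. $E'\le E+2\varepsilon$.
2. $\langle(u'-f)^2\rangle+\langle w|P|^2\rangle\le V+\eta^2W$.
3. $E'\le2\eta W+\frac12V+\frac32\sqrt{VW}$.

*Proof.* The equation for $u'$ is $u'-f+D^T(P-g)=0$. Let $K=K_R(\cdot-y)$ and let $v$ be periodic. We multiply the equation by $Kv$ and sum by parts over $\mathbb Z^2$, using

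$$D_i(Kv)(x)=K(x)D_iv(x)+\big(K(x+e_i)-K(x)\big)v(x+e_i),$$

$$|K(x+e_i)-K(x)|\le\frac2R\sqrt{K(x)K(x+e_i)} .$$

The Cauchy–Schwarz inequality then gives

$$\big\langle(u'-f)v+(P-g)\cdot Dv\big\rangle\le\frac{2\sqrt2}R\langle|P-g|^2\rangle^{1/2}\langle v^2\rangle^{1/2}\le\frac12\langle v^2\rangle+\frac\varepsilon8\langle|P-g|^2\rangle. \tag{4.3}$$

1\. Take $v=u'-u$. Then $(u'-f)v=\frac12(u'-f)^2-\frac12(u-f)^2+\frac12v^2$, and

$$P\cdot Dv=\frac{|Du'|_\beta^2-w^2}{2w}+\frac{|Dv|^2}{2w}\ge|Du'|-|Du|-\varepsilon+\frac{|Dv|^2}{2w}.$$

Here we used the majorization inequality $(b^2-w^2)/(2w)\ge b-w$. Thus (4.3) yields

$$E'-E-\varepsilon+\Big\langle\frac{|Dv|^2}{2w}\Big\rangle\le\frac\varepsilon8\langle|P-g|^2\rangle .$$

Since $|P-g|\le|Dv|/w+2$ and $w\ge\varepsilon$, the right side is at most $\langle|Dv|^2/(4w)\rangle+\varepsilon$. The first statement follows.

2\. Take $v=u'-\bar f$. Now $(u'-f)v=\frac12(u'-f)^2-\frac12(f-\bar f)^2+\frac12v^2$. As $Dv=wP$,

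$$(P-g)\cdot Dv=\tfrac12w\big(|P|^2+|P-g|^2-|g|^2\big).$$

Insert these identities in (4.3). Because $w\ge\varepsilon$, the term $\frac12w|P-g|^2$ absorbs the last term on the right.

3\. By the second statement,

$$\langle|Du'|\rangle=\langle w|P|\rangle\le\sqrt{W(V+\eta^2W)}\le\sqrt{VW}+\eta W .$$

Combine this with the second statement and (4.2). □

**PROPOSITION 4.3.** *At every $y$,*

$$E'\le(E-\varepsilon)_++6\eta\varepsilon+C\tau, \tag{4.4}$$

$$\langle(u'-f)^2\rangle\le2(E-\varepsilon)_++3\eta^2\varepsilon+C\tau. \tag{4.5}$$

*Proof.* Put $S=(E-\varepsilon)_+$. If $\tau>\varepsilon$, the first statement of Lemma 4.2 gives $E'\le S+3\varepsilon\le S+3\tau$. Both inequalities follow, since $\langle(u'-f)^2\rangle\le2E'$.

Suppose that $\tau\le\varepsilon$. Lemma 4.1 gives $V\le C\tau^2/\varepsilon$, so both $V$ and $\sqrt{\varepsilon V}$ are at most $C\tau$. By (4.2),

$$W\le2E+\varepsilon\le2S+3\varepsilon .$$

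Inequality (4.5) now follows from the second statement of Lemma 4.2. Moreover,

$$\tfrac32\sqrt{VW}\le\tfrac32\sqrt{2SV}+\tfrac32\sqrt{3\varepsilon V}\le\tfrac12S+\tfrac94V+C\tau .$$

The third statement therefore gives $E'\le(4\eta+\frac12)S+6\eta\varepsilon+C\tau$, which implies (4.4). □

It is essential that the coefficient of $(E-\varepsilon)_+$ in (4.4) is 1. A larger constant would cost a power of $n$ over $\log n$ steps.

## 5. Global error bounds

We now combine the local estimates along the iteration. We write $\varepsilon_j=\sqrt{\beta_j}$.

**THEOREM 5.1.** *Let $z=f+\xi$, with $f$ arbitrary and $\|\xi\|_*\le\eta$. Let $k\ge1$, and assume that*

$$\alpha\ge16\eta,\qquad\alpha\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0,\qquad\varepsilon_{j+1}\ge\frac{6\eta}\alpha\,\varepsilon_j\quad(0\le j<k). \tag{5.1}$$

*Start (2.2) in one of two ways, and define $B$ accordingly:*

- *$u_0=z$ and $\varepsilon_0=\alpha$, with $B=k\alpha$;*
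- *$u_0$ constant, with $B=k\alpha+(\max f-\min f)\sqrt{\alpha/\varepsilon_0}$.*

*Then:*

1. $\|u_k-f\|^2\le CB\,TV(f)+3N\eta^2\varepsilon_{k-1}/\alpha$.
2. *For every $j\ge k$, both $\frac12\|u_j-f\|^2$ and $F_0(u_j)-\min F_0$ are at most $CB\,TV(f)+2N\alpha\varepsilon_k$.*

*Proof.* Dividing the images, $\eta$ and the $\varepsilon_j$ by $\alpha$, we may assume that $\alpha=1$. Put $R_j=6/\sqrt{\varepsilon_j}$ and define the *excess*

$$X_j=\sum_G\big(\langle e(u_j)\rangle_{R_j}-\varepsilon_j\big)_+ .$$

We have $R_{j+1}\ge R_j$, $\varepsilon_{j+1}\ge6\eta\varepsilon_j$ and $\sum_{y\in G}\tau(y)=TV(f)$. So the first statement of Lemma 4.1 and (4.4) give, for $j<k$,

$$X_{j+1}\le\sum_G\big(\langle e(u_{j+1})\rangle_{R_j}-\varepsilon_{j+1}\big)_+\le X_j+C\,TV(f). \tag{5.2}$$

Summing (4.5) gives

$$\|u_k-f\|^2\le2X_{k-1}+3N\eta^2\varepsilon_{k-1}+C\,TV(f). \tag{5.3}$$

Suppose that $u_0=z$ and $\varepsilon_0=1$. From $\xi=D^Tg$ we get $|\xi|\le4\eta$ and $|D\xi|\le12\eta$. By (4.2),

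$$e(z)\le8\eta^2+\tfrac{17}{16}\big(12\eta+|Df|\big)\le1+2|Df|.$$

Hence $X_0\le2\,TV(f)$, and (5.2) and (5.3) prove the first statement.

Suppose that $u_0$ is constant. In the first step $W=\varepsilon_0$. Lemma 4.1 gives $V\le CHR_0\tau$ and $\sqrt{VW}\le C\tau$ at every $y$. By Lemma 4.2,

$$\langle e(u_1)\rangle_{R_0}\le2\eta\varepsilon_0+C(1+HR_0)\tau,\qquad\langle(u_1-f)^2\rangle_{R_0}\le\eta^2\varepsilon_0+CHR_0\tau .$$

The second inequality proves the first statement for $k=1$. The first inequality and Lemma 4.1 give $X_1\le C(1+HR_0)TV(f)$, so (5.2) and (5.3) prove it for $k\ge2$.

In both cases $X_k\le CB\,TV(f)$. For $j\ge k$, (2.3) gives $F_0(u_j)\le F_{\beta_k}(u_k)\le F_0(u_k)+N\varepsilon_k$. Therefore

$$\sum_Ge(u_j)\le\sum_Ge(u_k)+N\varepsilon_k\le X_k+2N\varepsilon_k .$$

The left side bounds $\frac12\|u_j-f\|^2$. It also bounds $F_0(u_j)-\min F_0$, because $e\ge0$. □

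*Proof of Theorem 3.2, statement 1.* The parameters (3.2) satisfy (5.1), because $M\ge16$ and $\alpha\ge1$. Since $\sqrt{\alpha/\varepsilon_0}=\alpha$, we have $B\le(k+2)\alpha$ for the images in (2.4). Theorem 5.1 gives

$$\mathcal E(u_k)\le CkM\delta+3M^{-2}(6/M)^{k-1}\le CkM\delta+(6/M)^{k+1}\le Ck\,\delta^{(k+1)/(k+2)}.\qquad\square$$

Theorem 5.1 also has a consequence that involves no noise model.

**COROLLARY 5.2.** *Let $z$ and $\alpha>0$ be arbitrary, and let $v$ be the exact TV minimizer for the parameter $\alpha/16$. If $u_0=z$ and $\beta_j=4^{-j}\alpha^2$, then for $k\ge1$,*

$$F_0(u_k)-\min F_0\le Ck\,\alpha\,TV(v)+2^{1-k}\alpha^2N .$$

*Proof.* By (2.5), $\|z-v\|_*\le\alpha/16$. Apply Theorem 5.1 with $f=v$. □

This bound decays with the factor $1/2$ on every grid, until it reaches a level set by the variation of the underlying image. It makes no assertion about the asymptotic convergence below that level.

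## 6. Optimality of the exponent

Throughout this section $n$ is even and $1\le\eta\le n$. The second statement of Theorem 3.2 is the case $q=1$, $\theta=k$ of the following result.

**THEOREM 6.1.** *Let (3.1) satisfy Hypothesis 3.1, and put $Q=\max\{q,1\}$ and $\theta=1+q+\dots+q^{k-1}$. Then, for an absolute constant $C\ge1$,*

$$\mathcal E(u_k)\ge\tfrac1{96}\,(CQ)^{-2k/(\theta+2)}\,\delta^{(\theta+1)/(\theta+2)} .$$

We test the iteration on a noiseless image and on pure noise. Both tests are governed by the same scalar sequence. Put $a=\eta/2$. Let $\gamma_0=0$ if $u_0$ is constant and $\gamma_0=4a$ if $u_0=z$, and define

$$\rho_j=r_j(\gamma_j),\qquad\gamma_{j+1}=\frac{4a\rho_j}{4+\rho_j}. \tag{6.1}$$

We will see that $\gamma_k$ must be large if edges are to be recovered, and small if noise is to be removed.

Let $\partial$ be the forward difference on $\mathbb Z/n\mathbb Z$, and $L=\partial\partial^T=\partial^T\partial$. For any positive function $r$, inspection of the extrema of $v$ gives the maximum principle

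$$(r+L)v=rJ\quad\Longrightarrow\quad\|v\|_\infty\le\|J\|_\infty . \tag{6.2}$$

**LEMMA 6.2.**

1. *Every method $\hat u$ has $\mathcal E(\hat u)\ge\delta/16$.*
2. *If $s$ is an integer with $\eta\le s\le n/2$ and $s\,(2s/\eta)^\theta\gamma_k\le\frac14$, then $\mathcal E(u_k)\ge s/(32n)$.*

*Proof.* For an integer $1\le s\le n/2$, let $f$ equal $\frac14$ for $0\le x_1<s$, equal $-\frac14$ for $s\le x_1<2s$, and vanish elsewhere. Then $TV(f)\le n$ and $\|f\|^2/N=s/(8n)$. As a function of $x_1$, $f=\partial^TJ$ with $\|J\|_\infty\le s/4$.

1\. Take $s=\lceil\eta/2\rceil$, so that $\|f\|_*\le\eta$. The data $z=0$ may come from either $f$ or $-f$. Hence $\mathcal E(\hat u)\ge\|f\|^2/N\ge\delta/16$.

2\. Take $z=f$. The iterates depend only on $x_1$. Put $m_j=\|\partial u_j\|_\infty$. The maximum principle for (3.1) gives $\|u_{j+1}\|_\infty\le\frac14$, so all $m_j\le\frac12$.

Let $r=r_j(|\partial u_j|)$ and $P=\partial u_{j+1}/r$. Then $u_{j+1}=\partial^T(J-P)$, and applying $\partial$ gives $(r+L)(J-P)=rJ$. By (6.2), $\|P\|_\infty\le s/2$. Consequently

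$$m_{j+1}\le\tfrac12\min\{1,\ s\,r_j(m_j)\},\qquad\text{while}\qquad\gamma_{j+1}\ge\tfrac25\eta\min\{1,\rho_j\}.$$

Suppose that $m_j\le\mu\gamma_j$ with $\mu\ge1$. Then $r_j(m_j)\le\mu^q\rho_j$, and so $m_{j+1}\le(2s/\eta)\,\mu^q\gamma_{j+1}$. Since $m_0\le\gamma_0$, induction gives

$$m_k\le(2s/\eta)^\theta\gamma_k\le\frac1{4s}.$$

For $0\le x_1<s$, the values of $f$ at $x_1$ and $x_1+s$ differ by $\frac12$, while those of $u_k$ differ by at most $\frac14$. The two squared errors therefore add up to at least $\frac1{32}$. There are $sn$ disjoint pairs of this kind. □

**LEMMA 6.3.** $\eta\gamma_k\le(CQ)^{2k}\,\mathcal E(u_k)$.

*Proof.* We use a noise with two components. A fine oscillation fixes the diffusivity, and a weak transverse wave passes through the last filter. Let

$$\chi(x_1)=(-1)^{x_1},\qquad h(x_2)=\cos(2\pi\nu x_2/n),\qquad\lambda=4\sin^2(\pi\nu/n),$$

where $\nu\in\{1,\dots,n/2\}$ is the smallest integer for which $\lambda\ge\gamma_k/a$. It exists because $\gamma_k<4a$. Take

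$$f=0,\qquad z=D^Tg,\qquad g=a\,(\chi,\ th),\qquad t=\tfrac1{10}(80Q)^{-k}.$$

Then $\|g\|_\infty\le\eta$, and all the iterates have period 2 in $x_1$.

For a constant $\rho>0$ let $T_\rho=D(\rho+D^TD)^{-1}D^T$. We claim that

$$\|T_\rho Y\|_\infty\le5\|Y\|_\infty \tag{6.3}$$

for vector fields $Y$ of period 2 in $x_1$. Write $Y=Y^0(x_2)+\chi Y^1(x_2)$, where both parts are bounded by $\|Y\|_\infty$. The field $T_\rho Y^0$ has first component zero and second component $(I-\rho(\rho+L)^{-1})Y^0_2$. By (6.2) it is bounded by $2\|Y\|_\infty$.

For the other part, $D^T(\chi Y^1)=\chi\,b(x_2)$ with $\|b\|_\infty\le4\|Y\|_\infty$. On such functions $\rho+D^TD$ acts as $\rho+4+L$, whose inverse has maximum norm at most $\frac14$. Since $D$ has maximum norm at most 3, (6.3) follows.

The fields $(\chi,0)$ and $(0,h)$ are eigenvectors of $DD^T$, with eigenvalues 4 and $\lambda$. Therefore

$$Y_{j+1}:=\rho_jT_{\rho_j}g=(\gamma_{j+1}\chi,\ t\gamma'_{j+1}h),\qquad\gamma'_{j+1}=\frac{a\lambda\rho_j}{\lambda+\rho_j}\le\gamma_{j+1}.$$

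For either initial guess, $Y_0:=Du_0$ has the same form, with $0\le\gamma_0'\le\gamma_0$. We prove by induction that

$$\|Du_j-Y_j\|_\infty\le\kappa_j\gamma_j,\qquad\kappa_j=(80Q)^jt^2,\qquad0\le j\le k. \tag{6.4}$$

Note that $t^2\le\kappa_j\le t/10\le1/(40Q)$.

Assume (6.4) for some $j<k$. Since $\gamma_j\le|Y_j|\le(1+t^2)\gamma_j$, the length $|Du_j|$ lies between $(1-2\kappa_j)\gamma_j$ and $(1+2\kappa_j)\gamma_j$. By Hypothesis 3.1, the function $r=r_j(|Du_j|)$ satisfies

$$(1-2\kappa_j)^Q\le r/\rho_j\le(1+2\kappa_j)^Q,\qquad\text{and so}\qquad|1-\rho_j/r|\le4Q\kappa_j .$$

Equation (3.1) can be written as $(\rho_j+D^TD)u_{j+1}=D^T\big(\rho_jg+(1-\rho_j/r)Du_{j+1}\big)$. Thus

$$Du_{j+1}=Y_{j+1}+T_{\rho_j}\big((1-\rho_j/r)Du_{j+1}\big).$$

By (6.3), the last term is bounded by $20Q\kappa_j\|Du_{j+1}\|_\infty\le\frac12\|Du_{j+1}\|_\infty$. Hence $\|Du_{j+1}\|_\infty\le2\|Y_{j+1}\|_\infty\le4\gamma_{j+1}$, and the last term is at most $80Q\kappa_j\gamma_{j+1}$. This proves (6.4).

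Both $\lambda$ and $\rho_{k-1}$ are at least $\gamma_k/a$, so $\gamma_k'\ge\gamma_k/2$. The mean of $h^2$ lies in $[\frac12,1]$, and $\kappa_k=t/10$. Using (6.4) and then summing by parts,

$$\frac{t\gamma_k}{10}\le\frac1N\sum_Gh\,D_2u_k\le\Big(\frac\lambda N\|u_k\|^2\Big)^{1/2}\le\sqrt{\lambda\,\mathcal E(u_k)} .$$

If $\nu\ge2$, then $\sin(\pi\nu/n)\le2\sin(\pi(\nu-1)/n)$, and the minimality of $\nu$ gives $\lambda\le4\gamma_k/a$. It follows that $\eta\gamma_k\le800\,t^{-2}\mathcal E(u_k)$.

If $\nu=1$, then $\gamma_k\le a\lambda\le40a/n^2$. Hence $\eta\gamma_k\le20\delta^2\le320\,\mathcal E(u_k)$ by Lemma 6.2. □

*Proof of Theorem 6.1.* Put $A=\mathcal E(u_k)/\delta$, so that $A\ge1/16$. Let $s=\lfloor32A\eta\rfloor+1$. Then $\eta\le s\le48A\eta$. If $s>n/2$, then $\mathcal E(u_k)>1/96$ and there is nothing more to prove.

Otherwise, since $\mathcal E(u_k)<s/(32n)$, Lemmas 6.2 and 6.3 give

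$$1<4s\,(2s/\eta)^\theta\gamma_k\le2(96A)^{\theta+1}(CQ)^{2k}A\delta\le(96A)^{\theta+2}(CQ)^{2k}\delta .$$

Solving for $A$ proves the theorem. □

The potentials $\phi(t)=t^p$, $1<p<2$, suggested in [6] have $q=2-p$ and $\theta\le1/(p-1)$. Their exponent after any fixed number of steps is thus at most $p/(2p-1)<1$, whereas for TV it tends to 1. Theorem 6.1 also covers nonconvex models, such as the diffusivity $1/(1+t^2)$, for which $q=2$. We do not claim that it is sharp for $q\ne1$.

## 7. Gaussian noise

We return to the noise model of [6]. Let $z=f+\zeta$, where the $\zeta(x)$ are independent $N(0,\sigma^2)$ variables.

**THEOREM 7.1.** *There is an absolute constant $C_1$ such that the following hold with $\eta=C_1\sigma\log n$.*

1. *Let $u_0=z$, $\alpha=32\eta$, $\beta_j=4^{-j}\alpha^2$ and $k=\lceil\log_2N\rceil+1$. Then for every image $f$,*
$$\mathbb E\|u_k-f\|^2\le C\log n\,\min_v\big\{\|v-f\|^2+\eta\,TV(v)\big\}+C\eta^2 .$$
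2. *Suppose that $1\le\eta\le n$, $\|f\|_\infty\le1$ and $TV(f)\le n$. For every $k\ge1$, the iteration started from a constant with the parameters (3.2) satisfies*
$$\tfrac1N\,\mathbb E\|u_k-f\|^2\le Ck\,(\eta/n)^{(k+1)/(k+2)} .$$

*Proof.* We estimate the noise as in [11]. Write $\zeta=\bar\zeta+D^Tg$, where $\bar\zeta$ is the mean of $\zeta$ over $G$ and $g=D(D^TD)^+\zeta$. Then $N\,\mathbb E\bar\zeta^2=\sigma^2$. The eigenvalue of $D^TD$ at the frequency $m$, with $|m_i|\le n/2$, is at least $16|m|^2/N$. By Fourier expansion, each of the $2N$ components of $g$ is a centered Gaussian variable of variance at most

$$\sigma^2\sum_{m\ne0}\frac1{16|m|^2}\le C\sigma^2\log n .$$

For $C_1$ large, a union bound shows that the event $\Omega=\{\|g\|_\infty\le\eta\}$ has probability at least $1-N^{-2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(\|\zeta\|^2\,\mathbf 1_{\Omega^c}\big)\le C\sigma^2 . \tag{7.1}$$

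1\. Let $v$ minimize $\frac12\|v-f\|^2+\eta\,TV(v)$, and let $\Phi$ be the minimum. By (2.5), $\|f-v\|_*\le\eta$. On $\Omega$ we can therefore apply Theorem 5.1 to the image $v+\bar\zeta$, with noise level $2\eta$. Since $2^{-(k-1)}N\le1$, this gives

$$\|u_k-v-\bar\zeta\|^2\le Ck\Phi+12\eta^2 .$$

As $\|v-f\|^2\le2\Phi$, the contribution of $\Omega$ to $\mathbb E\|u_k-f\|^2$ is at most $C(k\Phi+\eta^2)$.

On $\Omega^c$ we use (2.3) and the inequality $TV(z-v)\le Cn\|z-v\|$. They give

$$\tfrac12\|u_k-z\|^2\le\alpha\,TV(z)+\alpha^2N\le C\big(\Phi+\eta^2N+\|\zeta\|^2\big).$$

By (7.1), the contribution of $\Omega^c$ is at most $C(\Phi+\eta^2)$.

2\. The image $f+\bar\zeta$ has the same variation and the same oscillation as $f$. On $\Omega$, the computation that proved the first statement of Theorem 3.2 therefore applies to it. That computation did not use the parity of $n$. On $\Omega^c$ we use $\|u_k\|\le\|z\|$ and (7.1). The mean $\bar\zeta$ and the event $\Omega^c$ together add at most $C(1+\sigma^2)/N\le C(\eta/n)^2$. □

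For fixed $\sigma$ and $TV(f)\le n$, the first statement gives mean squared error $O(n^{-1}\log^2n)$ after $O(\log n)$ linear solves. The corresponding bound of [11] for the exact anisotropic TV minimizer is $O(n^{-1}\log n)$. The minimax risk over this class is at least of order $n^{-1}\sqrt{\log n}$ [16, Theorem 2 and Remark 3]. Thus, with continuation in $\beta$, logarithmically many lagged diffusivity steps restore these images optimally up to logarithmic factors, however close to 1 the asymptotic convergence factor may be.
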